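# Subgaussian Online PCA Reduces to Gaussian Mean Estimation at Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Wang, Liu and Zhang asked whether online principal component analysis (PCA) can be optimal, and hence as simple as estimating a mean. They treated squared angle loss, up to a logarithmic factor. We establish the comparison at the level of distributions. Let the data be subgaussian, with top eigenvalue at most $1$ and eigengap at least $1/\kappa$, where $\kappa$ and the subgaussian constant are known. Let the sample size $N$ exceed $\kappa^2d$ by a polynomial in $\log N$, $1/\varepsilon$ and that constant. We give a randomized one-pass algorithm with $O(d)$ working memory whose output is close *in total variation* to $\pm u^*+\mathcal N(0,V/N)$. Here $u^*$ is the principal component, $\Gamma$ is the limiting covariance of classical PCA, and $V$ is any prescribed matrix between $\Gamma+\varepsilon\kappa^2I$ and $\varepsilon^{-1}\kappa^2I$.

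Conversely, in the spiked Gaussian model with known eigenvalues, one Gaussian observation of $u^*$ with slightly less than the efficient variance regenerates the whole sample. For $\kappa$ bounded away from $1$, two consequences follow. In the spiked model, the online output is sufficient up to a small fraction of the sample. Over a subgaussian class for which that model is least favorable, the batch and online minimax risks lie between Gaussian mean risks at variances $1\pm\varepsilon$ times the efficient one, for every bounded sign-invariant loss and every symmetric constraint on $u^*$.

**Keywords:** Principal component analysis, Online algorithm, Stochastic approximation, Comparison of experiments, Total variation, Finite-sample analysis.

## 1 Introduction

Principal component analysis looks for the direction in which a random vector varies most. Let $X\in\mathbb R^d$ be centered, and let $\Sigma=\mathbb E[XX^\top]$ have eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$. The principal component $u^*$, defined up to sign, solves the nonconvex stochastic program

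$$\text{maximize}\quad u^\top\mathbb E[XX^\top]u\qquad\text{subject to}\quad\|u\|=1.\tag{1.1}$$

Classical PCA replaces the expectation by an average over $N$ independent samples. For a fixed distribution, its error times $\sqrt N$ converges to $\mathcal N(0,\Gamma)$ (Anderson, 1963; Davis, 1977), where

$$\Gamma=R\,\mathbb E\big[\langle X,u^*\rangle^2XX^\top\big]R,\qquad R=(\lambda_1I-\Sigma)^+.\tag{1.2}$$

For Gaussian data, $\|\Gamma\|$ equals the effective noise variance $\sigma_*^2=\lambda_1\lambda_2/(\lambda_1-\lambda_2)^2$. This quantity governs the minimax lower bound $c\sigma_*^2(d-1)/N$ of Vu & Lei (2013) for the squared sine of the angle to $u^*$.

Online methods read each sample once and keep only a few vectors. Li, Wang, Liu & Zhang (2018) showed that, on subgaussian data, the iteration of Oja (1982) comes within a factor $\log N$ of this lower bound. They asked whether online PCA can be fully optimal, and observed that this would put PCA on the same footing as mean estimation.

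A bound for one loss captures only part of that comparison. For a Gaussian mean we know the entire law of the estimator, and the estimator is sufficient. Confidence sets, tests and constrained estimators can all be built from it without loss. We therefore ask: *can a data stream be converted, online, into one Gaussian observation of its principal component, with almost no information lost?*

We show that the conversion is possible for subgaussian data once $N$ is nearly linear in $d$, and that it can be reversed in the spiked Gaussian model.

### 1.1 Related Literatures

Risk bounds for streaming PCA include those of Hardt & Price (2014), Jain et al. (2016), Allen-Zhu & Li (2017) and Pham, Rinaldo & Sarkar (2026). Dey (2026) locates the phase transition of Oja's iteration. Distributional results for that iteration concern the squared error or its coordinates (Lunde et al., 2021; Kumar et al., 2025; Xu & Li, 2026). They are the closest predecessors of our first theorem and are discussed in §2.3. Butyrin et al. (2026) give Gaussian approximations over convex sets for averaged linear stochastic approximation.

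Comparing experiments by simulation in total variation goes back to Le Cam (1964). Central examples are due to Brown & Low (1996) and Nussbaum (1996), and comparisons with extra observations appear in Low & Zhou (2007). Lou, Bresler & Pananjady (2024) build reductions from nearly positive signed kernels. Bresler & Harbuzova (2025) relate the spiked covariance model to the spiked Wigner model, where the observation is still a matrix. Ou & Wang (2026) sample a Gaussian with unknown mean by adding noise to a sample average. Their bound requires the added variance in each coordinate to dominate the total variance of the average.

Our proofs draw on several known ideas.

* Friction can offset gradient noise in Hamiltonian dynamics (Chen et al., 2014), and jump processes can preserve a target law exactly using unbiased gradients (Bierkens et al., 2019).
* Polynomial square roots generate Gaussian vectors; see Chow & Saad (2014).
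* Matching third moments improves Gaussian approximation; see Zhilova (2020).
* A quadratic exponent can be linearized by a Gaussian variable after shifting its spectrum, as in Bauerschmidt & Bodineau (2019).
* Brownian motion with drift leaves a ball according to a von Mises–Fisher law. This is Reuter's theorem; see Pitman & Yor (1981).

### 1.2 Our Contributions

Suppose that $\lambda_1\le1$ and $\lambda_1-\lambda_2\ge1/\kappa$, with $\kappa$ and the subgaussian constant known.

* **From the stream to a Gaussian.** When $N$ exceeds $\kappa^2d$ by polylogarithmic factors, our one-pass estimator is nearly Gaussian in total variation. It is centered at $\pm u^*$, and its covariance, multiplied by $N$, can be within $\varepsilon\kappa^2$ of $\Gamma$. No warm start is needed. To our knowledge, no earlier online estimator has a total variation approximation for the whole vector at this sample size.

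* **From a Gaussian to the stream.** In the spiked Gaussian model with known eigenvalues, one observation from $\mathcal N(u^*,(1-\varepsilon)\sigma_*^2I/N)$ regenerates $N$ samples, provided $N\ge324\kappa^2d/\varepsilon^2$.

* **Optimality for all bounded losses.** Let $\kappa$ be bounded away from $1$. Over the subgaussian laws with $\Gamma\preceq\kappa(\kappa-1)I$, the batch and online minimax risks are bracketed by Gaussian risks at nearly equal noise levels. The same online output serves every bounded sign-invariant loss and every symmetric constraint set.

Total variation is demanding in this regime. Since the noise in one direction has size $N^{-1/2}$, a bias of order $d/N$ is visible unless $N\gg d^2$. The covariance must be correct in Frobenius norm, although estimating it to that accuracy takes order $d^2$ samples. Our algorithm never estimates a matrix. It generates noise whose covariance complements the unknown one.

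**Organization.** §2 gives the assumptions, algorithm and theorems. §3 proves the theorems from three auxiliary propositions, and §4 concludes. The appendix proves the propositions.

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $d_{TV}$ for total variation distance. For a polynomial or power series $h$, $\|h\|_1$ is the sum of its absolute coefficients. We set
$$\mathcal G(u,S)=\tfrac12\mathcal N(u,S)+\tfrac12\mathcal N(-u,S).$$
The letter $C$ denotes absolute constants. Throughout, $d\ge2$ and $N\ge3$.

## 2 Main Results

The algorithm uses a routine $\mathsf O_s$ that reads fresh samples and returns an almost exact draw from $\mathcal N(\Sigma z,s^2I)$ on input $z$. Its basic recursion is

$$z\leftarrow z+\mathsf O_s(z)-\lambda z.\tag{2.1}$$

This is a block form of Oja's update, with a fixed shift in place of normalization. The full specification is in §3.1.

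> **Algorithm 1** Online PCA with Gaussian output
>
> 1. *Cold phase.* Run (2.1) from zero, bisecting on $\lambda$ to find where it becomes unstable. Keep the escape direction $v$, and put $Q=I-vv^\top$.
> 2. *Calibration.* Run (2.1) twice from $v$ to estimate $\lambda_1$ and $|\langle v,u^*\rangle|$.
> 3. *Main pass.* Use almost all the samples to average $\langle X,v\rangle QX$, with occasional negative weights.
> 4. *Newton step.* Apply the resolvent of $Q\Sigma Q$ to this average by a noisy linear iteration. Add $v$ and rescale to obtain $Y_0$.
> 5. *Completion.* If a target covariance $V$ is supplied, add the missing Gaussian noise and multiply by a fair sign to obtain $Y$.

### 2.1 Distributional Assumptions

**Assumption 1** (Subgaussian distribution). The samples are independent copies of a centered vector $X$. For a known $K\ge1$, every unit vector $a$ and every $t\ge0$,
$$\mathbb P(|\langle X,a\rangle|>t)\le2\exp(-t^2/K^2).$$

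**Assumption 2** (Scale and eigengap). We have $\lambda_1\le1$ and $\lambda_1-\lambda_2\ge1/\kappa$, for a known $\kappa\ge1$.

The coordinates may be dependent, and the law may be discrete. When $\lambda_1\le1$, the subgaussian assumption of Li et al. (2018) implies Assumption 1 with an absolute $K$. Gaussian laws allow $K=\sqrt2$.

### 2.2 Gaussian Approximation and Finite Sample Analysis

For a sufficiently large absolute constant $C_0\ge100$, define

$$\delta(\varepsilon)=C_0\Big(\frac{K\log N}{\varepsilon}\Big)^{C_0}\kappa\sqrt{\frac dN}.\tag{2.2}$$

**Theorem 1** (Main result: from the stream to a Gaussian). *Let Assumptions 1 and 2 hold, let $\varepsilon\in(0,1/2]$, and suppose $\delta(\varepsilon)<1$. Algorithm 1 reads at most $N$ samples, once each, and satisfies the following.*

*(a) The law of $Y_0$ is within total variation $\delta(\varepsilon)$ of a mixture of laws $\mathcal N(u,W/N)$ with $u\in\{\pm u^*\}$ and $\|W-\Gamma\|\le\varepsilon\kappa^2$. No knowledge of $\Gamma$ is used.*

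*(b) If the supplied matrix satisfies $\Gamma+\varepsilon\kappa^2I\preceq V\preceq\varepsilon^{-1}\kappa^2I$, then*

$$d_{TV}\big(\operatorname{law}(Y),\ \mathcal G(u^*,V/N)\big)\le\delta(\varepsilon).\tag{2.3}$$

*The algorithm takes $O(Nd)$ real operations, counting standard scalar random draws as operations. It uses $O(d)$ real numbers of working memory and a data-independent table of $O((\kappa+\varepsilon^{-2})\log^2N)$ coefficients. Part (b) also uses $O(\varepsilon^{-2}\log^2N)$ products of $V$ with a vector.*

For diagonal $V$, those products fit within the same time and memory bounds.

For the converse, fix $\kappa>1$ and consider the spiked model

$$P_u=\mathcal N\big(0,(1-\kappa^{-1})I+\kappa^{-1}uu^\top\big),\quad\|u\|=1,\qquad\sigma_*^2=\kappa(\kappa-1).\tag{2.4}$$

In this model $\Gamma=\sigma_*^2(I-uu^\top)$. From now on $\sigma_*^2$ has the value in (2.4).

**Theorem 2** (From a Gaussian to the stream). *Let $\varepsilon\in(0,1)$ and $N\ge324\kappa^2d/\varepsilon^2$. There is a Markov kernel $\mathsf T$, not depending on $u$, such that for every unit vector $u$,*

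$$d_{TV}\Big(\mathsf T\,\mathcal N\big(u,(1-\varepsilon)\sigma_*^2I/N\big),\ P_u^{\otimes N}\Big)\le4\exp\Big(-\frac{\varepsilon^2N}{648\kappa^2}\Big).\tag{2.5}$$

Since $P_u=P_{-u}$, the same holds with $\mathcal G$ in place of $\mathcal N$.

**Matching the Minimax Risk.** Fix $K\ge\sqrt2$, $\kappa>1$, and a nonempty subset $\Theta=-\Theta$ of the unit sphere. Let $\mathcal M(\Theta)$ consist of the laws satisfying Assumptions 1 and 2 with $u^*\in\Theta$ and $\Gamma\preceq\sigma_*^2I$. For Gaussian laws the last condition is automatic.

Take any decision space and any measurable loss with $L(u,a)=L(-u,a)\in[0,1]$. Allowing randomized rules, define three minimax risks:

* $\mathcal R_{\rm batch}$ is taken over $\mathcal M(\Theta)$, for rules that see all $N$ samples.
* $\mathcal R_{\rm online}$ is taken over $\mathcal M(\Theta)$, for rules that see only $Y$.
* $\mathcal R_G(\sigma^2)$ is taken over $u\in\Theta$, for one observation from $\mathcal N(u,\sigma^2I/N)$.

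**Theorem 3** (Optimality and sufficiency). *Let $\varepsilon\in(0,1/4]$ and $\bar\varepsilon=\varepsilon(1-1/\kappa)$, and suppose $\delta:=\delta(\bar\varepsilon)<1$. Run Algorithm 1 with accuracy $\bar\varepsilon$ and $V=(1+\varepsilon)\sigma_*^2I$.*

*(a) For every $\Theta$ and $L$ as above,*

$$\mathcal R_G\big((1-\varepsilon)\sigma_*^2\big)-\delta\le\mathcal R_{\rm batch}\le\mathcal R_{\rm online}\le\mathcal R_G\big((1+\varepsilon)\sigma_*^2\big)+\delta.\tag{2.6}$$

*(b) In model (2.4), a kernel not depending on $u$ turns $Y$ into $\lfloor(1-2\varepsilon)N\rfloor$ independent samples from $P_u$, up to total variation $2\delta$.*

**Remarks.**

(i) Theorem 1(b) gives confidence regions of any shape. If a Borel set $E$ has $\mathcal N(0,V)$-measure $1-\alpha$, then $Y-E/\sqrt N$ contains $u^*$ or $-u^*$ with probability at least $1-\alpha-\delta(\varepsilon)$. Only an upper bound on $\Gamma$ is needed.

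(ii) Structure can be exploited after the data are gone. For example, take $V=\sigma^2I$ and delete the entries of $Y$ of magnitude at most $2\sigma\sqrt{\log d/N}$. If $u^*$ has $k$ nonzero entries, a Gaussian union bound gives squared error at most $16\sigma^2k\log d/N$, up to sign, with probability at least $1-2/d-\delta(\varepsilon)$.

(iii) The sample size is optimal up to the polylogarithmic factor. Fix $\kappa>1$ and $\sigma>0$, and let $d\to\infty$ with $N/d\to\alpha\in(0,(\kappa-1)^2)$. In model (2.4), not even a batch estimator is within total variation $1/2$ of $\mathcal G(u,\sigma^2I/N)$ for all $u$ and all large $d$. This is shown at the end of §3.2.

(iv) The slack $\varepsilon\kappa^2I$ and the sample size requirement do not adapt to rapidly decaying spectra. The exponent $C_0$ is not optimized. We make no computational claim about the converse kernel or about decision rules applied to $Y$.

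### 2.3 Comparison with Existing and Concurrent Works

(a) Li et al. (2018) bound the squared angle by a constant times $\sigma_*^2d\log N/N$. Pham et al. (2026) obtain a constant times $\operatorname{tr}\Gamma/N$, plus remainders, for bounded data at fixed confidence. Unlike ours, their method needs no knowledge of the eigengap. Neither result identifies the law of the error.

(b) Lunde et al. (2021) and Xu & Li (2026) approximate the law of the squared error of Oja's iteration. In the spiked model, the conditions of Xu & Li require at least $N\gg d^{3/2}$. Coordinatewise approximations are given by Kumar et al. (2025) and Xu & Li (2026). Their stepsizes inflate the variance by a factor of order $\log N$.

(c) Koltchinskii, Löffler & Nickl (2020) estimate one linear functional of $u^*$ efficiently, with a normal limit, when the effective rank is $o(N)$. Their method is offline and assumes Gaussian data.

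| Work | Online | Object controlled | Variance relative to classical PCA |
|---|---|---|---|
| Li et al. (2018) | Yes | Size of squared angle | $O(\log N)$ |
| Pham et al. (2026) | Yes | Size of squared angle | $O(1)$ |
| Xu & Li (2026) | Yes | Law of squared angle or one coordinate | Order $\log N$ |
| Koltchinskii et al. (2020) | No | Law of one linear functional | $1+o(1)$ |
| This work | Yes | Law of the whole vector, on all events | $1+\varepsilon$ |

Table 1: Guarantees for a spiked spectrum with fixed $\kappa>1$, under each paper's own assumptions.

## 3 Proofs of Main Results

### 3.1 Proof of Theorem 1

Put

$$\ell=\log N,\qquad\theta=\kappa/\sqrt N,\qquad\rho=\theta\sqrt d,\qquad\eta=\varepsilon/(100K^4).$$

We write $x\lesssim y$, or $x=\widetilde O(y)$, if $|x|\le C(K\ell/\varepsilon)^Cy$. Our goal is a total variation error $\widetilde O(\rho)$.

The constant $C_0$ is chosen last. Since $\delta(\varepsilon)<1$, any quantity below that is $\widetilde O(\rho)$ is smaller than any fixed power of $\varepsilon/(K\ell)$ that we need. Also, $N$ is large and $d,\kappa,K,1/\varepsilon\le N$.

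A quantity is *negligible* if it is at most $CN^Ce^{-\ell^2/C}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Negligible quantities are $O(\rho)$, and remain negligible when multiplied by a fixed power of $N$.

We repeatedly use two Gaussian facts. A centered Gaussian vector with covariance at most $t^2I$ has norm at most $\ell t\sqrt d$ w.o.p. If $S_2\succeq aI$, then Pinsker's inequality gives

$$d_{TV}\big(\mathcal N(\mu_1,S_1),\mathcal N(\mu_2,S_2)\big)\le C\Big(\frac{\|\mu_1-\mu_2\|}{\sqrt a}+\frac{\sqrt d\,\|S_1-S_2\|}{a}\Big).\tag{3.1}$$

Every subroutine uses fresh samples and fresh randomness. We may therefore replace its output by an ideal one, conditionally on the past, and add the total variation errors. Input requirements need only be verified w.o.p. in the ideal process. The actual algorithm returns zero if an operation is undefined or a sample budget is exceeded.

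#### Gaussian oracles

**Proposition 1.** *Let a random vector $\xi$ satisfy $\|\xi\|\le b\sqrt d$ and $\mathbb E\xi\xi^\top\preceq b^2I$, with $b$ known. Let $m$ be an integer with $d\ell^2\le m\le N$. A one-pass routine reads at most $2m\lceil\ell^2\rceil$ copies of $\xi$ and returns a draw from $\mathcal N(\mathbb E\xi,\,64b^2\ell^2I/m)$, up to negligible total variation. It uses $O(d)$ memory and $O(dm\ell^2)$ operations.*

The proof is in §A.1. This routine loses logarithmic factors, so we give it only a small fraction of the data.

**Definition 1.** A matrix $A$ has *cost* $c\ge1$ if there is a one-pass routine with the following property. Given $z,r,s$ with
$$\|z\|\le r,\qquad0<s\le r/\sqrt d,\qquad cr^2/s^2\le N,$$
it reads at most $cr^2/s^2$ samples and returns a draw from $\mathcal N(Az,s^2I)$, up to negligible total variation.

If $A$ has cost $c$, then $aA+B$ has cost $c\max(1,a^2)$ for any known scalar $a$ and known matrix $B$. If $Q=I-vv^\top$ for a known unit vector $v$, then $QAQ$ has cost $c$. Indeed, query $Qz$, apply $Q$ to the answer, and add $\mathcal N(0,s^2vv^\top)$.

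For unit $v$, write $H_v=\mathbb E[\langle X,v\rangle^2XX^\top]$. Assumption 1 gives $\mathbb E\langle X,a\rangle^4\le4K^4$ for unit $a$. By Hölder's inequality,

$$\|H_v\|\le4K^4,\qquad\|H_v-H_u\|\le8K^4\|v-u\|.\tag{3.2}$$

**Lemma 1.** *The matrix $\Sigma$, and $H_v$ for any known unit vector $v$, have cost $c_0\lesssim1$.*

*Proof.* Scale so that $r=1$. Let $E$ be the event that $\langle X,z\rangle$, $\langle X,v\rangle$ and all coordinates of $X$ have magnitude at most $K\ell$. Take
$$\xi=\langle X,v\rangle^j\langle X,z\rangle X\mathbf 1_E,$$
with $j=0$ and any $v$ for $\Sigma$, and $j=2$ for $H_v$. Since $\mathbb P(E^c)\le2(d+2)e^{-\ell^2}$, Cauchy–Schwarz shows that truncation changes the mean negligibly.

Apply Proposition 1 with $b=(K\ell)^4$ and $m=\lceil64b^2\ell^2/s^2\rceil$, and add isotropic noise to bring the variance to $s^2$. As $s\ge N^{-1/2}$, (3.1) proves the claim with $c_0=512b^2\ell^4$. ∎

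The next result solves a linear system while controlling the output covariance. Its proof is in §A.2.

**Proposition 2.** *Let $A$ be symmetric with cost $c$ and $\|A\|\le1-1/\tau$, where $\tau\ge1$ is known. Let $h$ be a known real polynomial with $\|h\|_1\le1-\gamma$, where $0<\gamma\le1$. Given $z,r,t$ with $\|(I-A)^{-1}z\|\le r$ and $0<t\le r/\sqrt d$, one can draw from*
$$\mathcal N\big((I-A)^{-1}z,\ t^2(I-h(A))\big)$$
*up to negligible total variation. This uses at most $100\ell^6c\tau^2r^2/(\gamma t^2)$ samples, provided that number is at most $N$. The routine stores $O(1)$ extra vectors and uses $\lceil\tau\ell^2\rceil$ data-independent coefficients and oracle calls.*

**Lemma 2.** *(a) For $A$ as in Proposition 2, the matrix $(I-A)^{-1}/\tau$ has norm at most $1$ and cost $\widetilde O(c\tau^2)$.*

*(b) If $A$ is symmetric, $\|A\|,\|B\|\le1$, and both have cost $c$, then $AB$ has cost $\widetilde O(c)$.*

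*Proof.* For (a), apply Proposition 2 to $z/\tau$ with $h=0$ and $\gamma=1$.

For (b), draw $y_1\sim\mathcal N(Bz,s^2I/16)$, which has norm at most $2\ell r$ w.o.p. Then draw $y_2\sim\mathcal N(Ay_1,s^2I/2)$. Proposition 2, applied to $A/2$ with zero input, $\tau=2$, $\gamma=1/2$ and $h(x)=x^2/2$, supplies an independent
$$y_3\sim\mathcal N\big(0,\tfrac{s^2}2(I-A^2/8)\big).$$
The terms in $A^2$ cancel, so $y_2+y_3\sim\mathcal N(ABz,s^2I)$. ∎

The main pass must avoid logarithmic losses. Let $\tilde w$ equal $-1/\eta$ with probability $\eta^3/(1+\eta^3)$, and $1$ otherwise. Put $w=\tilde w/\mathbb E\tilde w$. Since $\eta\le1/8$, direct calculation gives

$$\mathbb Ew=1,\qquad1\le\mathbb Ew^2\le1+2\eta,\qquad\mathbb Ew^3=0,\qquad|w|\le2/\eta.\tag{3.3}$$

**Proposition 3.** *Let $b\ge1$, $\|\xi\|\le b\sqrt d$, and $\mathbb E\langle\xi,a\rangle^4\le b^4$ for all unit $a$. Take $M\sim\mathrm{Poisson}(n)$, $Z\sim\mathcal N(0,I)$, and copies $\xi_i,w_i$ of $\xi,w$, all independent. Then*
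$$\frac1n\sum_{i=1}^Mw_i\xi_i+\sqrt{\eta/n}\,Z$$
*is within total variation $8b^4d/(\eta^6n)$ of $\mathcal N\big(\mathbb E\xi,\ (\mathbb Ew^2\,\mathbb E\xi\xi^\top+\eta I)/n\big)$.*

The proof is in §A.3. We now specify and analyze the five stages.

#### Stage 1: the cold phase

Set
$$J=\lceil2\kappa\ell^2\rceil,\qquad J_1=J\lceil\ell^2\rceil,\qquad M_0=J_1(1+\lceil\log_2J\rceil)+2J,\qquad s^2=\frac{256c_0M_0}{\eta N}.$$
Then $1/N\le s^2\lesssim\kappa/N$, and in particular $s\le d^{-1/2}$. Stages 1 and 2 make at most $M_0$ calls to $\mathsf O_s$, with input bound $r=8$. They use at most $\eta N/4$ samples.

To *test* $\lambda\in[0,1]$, run (2.1) from zero for at most $J_1$ steps. Stop and declare an *exit* as soon as $\|z\|>1$.

In the ideal recursion, continued without stopping, the $k$th eigencoordinate is a centered Gaussian autoregression with multiplier $1+\lambda_k-\lambda$. If $\lambda_k\le\lambda$, its variance stays below $J_1s^2$. All such coordinates together therefore have norm at most $\ell s\sqrt{J_1d}\lesssim\rho$ throughout the run, w.o.p.

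If $\lambda\le\lambda_1-1/J$, the first coordinate at step $J_1$ has standard deviation at least $s(1+1/J)^{J_1-1}\ge s2^{\ell^2-1}$. It lies in $[-1,1]$ with negligible probability. Thus, w.o.p.:

* If $\lambda\ge\lambda_1$, there is no exit.
* If $\lambda\le\lambda_1-1/J$, there is an exit.
* If $\lambda\ge\lambda_2$ and there is an exit, the exit vector makes an angle $\widetilde O(\rho)$ with $\pm u^*$.

Start with $[\lambda_-,\lambda_+]=[0,1]$ and test $0$, which exits because $\lambda_1\ge1/J$. Repeatedly test the midpoint. It replaces $\lambda_-$ after an exit, and $\lambda_+$ otherwise. Stop when the interval has length at most $1/J$.

Throughout, $\lambda_-<\lambda_1$ and $\lambda_+>\lambda_1-1/J$. Hence, at the end,

$$0<\lambda_1-\lambda_-<2/J,\qquad\lambda_--\lambda_2\ge1/(2\kappa).\tag{3.4}$$

Let $v$ be the normalized exit vector from the test of $\lambda_-$. Choose $u\in\{\pm u^*\}$ with $\langle u,v\rangle=\cos\psi>0$. Then $\psi\lesssim\rho$.

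#### Stage 2: calibration

Run (2.1) twice from $v$, for $J$ steps with $\lambda=\lambda_-$, to obtain $y_1,y_2$. Put $\alpha=(1+\lambda_1-\lambda_-)^J\in[1,e^2]$. By (3.4), up to a deterministic vector of norm at most $e^{-\ell^2}$,
$$y_i=\alpha\cos\psi\,u+e_i.$$
Here $e_1,e_2$ are independent centered Gaussians with covariance at most $e^4Js^2I$, and $Js^2\lesssim\theta^2$. All intermediate iterates have norm at most $e^2+\widetilde O(\rho)\le8$ w.o.p.

We have $\|Qu\|=\sin\psi\lesssim\rho$. Conditioning on $e_1$ shows that $\langle Qe_1,Qe_2\rangle=\widetilde O(\theta\rho)$ w.o.p. Consequently, w.o.p.,
$$\langle v,y_i\rangle=\alpha\cos^2\psi+\widetilde O(\theta),\qquad\langle Qy_1,Qy_2\rangle=\alpha^2\cos^2\psi\sin^2\psi+\widetilde O(\theta\rho).$$

Define
$$\widehat T=\frac{\langle Qy_1,Qy_2\rangle}{\langle v,y_1\rangle\langle v,y_2\rangle},\qquad\hat c=(1+\widehat T)^{-1/2},\qquad\hat\lambda=\lambda_--1+\big((1+\widehat T)\langle v,y_1\rangle\big)^{1/J}.$$
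Then $\widehat T=\tan^2\psi+\widetilde O(\theta\rho)$, and the quantity under the $J$th root is $\alpha+\widetilde O(\theta)$. It follows that

$$|\hat c-\cos\psi|\lesssim\theta\rho,\qquad|\hat\lambda-\lambda_1|\lesssim\theta/J\le N^{-1/2}.\tag{3.5}$$

For the rest of the proof, condition on values of $(v,\hat c,\hat\lambda)$ that satisfy these bounds.

#### Stage 3: the main pass

Apply Proposition 3 with $n=(1-\eta)N$ and $\xi=\langle X,v\rangle QX\mathbf 1_E$. Here $E$ is the truncation event of Lemma 1 with $z=v$, and we may take $b=2(K\ell)^2$. The number of samples is at most $(1-\eta/2)N$ w.o.p.

Truncation changes the first two moments negligibly. By (3.1), at a total variation cost $\widetilde O(d/N)$, we may replace the output by

$$y_0\sim\mathcal N(Q\Sigma v,D/N),\qquad D=\frac{\mathbb Ew^2\,QH_vQ+\eta I}{1-\eta}.\tag{3.6}$$

The matrix $D$ has norm at most $8K^4$ and cost $\widetilde O(1)$.

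#### Stage 4: the Newton step

Let $A=Q(I+\Sigma-\hat\lambda I)Q$, which has cost $\widetilde O(1)$. A unit vector $a\perp v$ satisfies $\langle a,u\rangle^2\le\sin^2\psi$, so
$$0\le a^\top\Sigma a\le\lambda_1-\kappa^{-1}\cos^2\psi.$$
Together with (3.5), this gives $\|A\|\le1-1/(2\kappa)$. Thus $\widehat R=(I-A)^{-1}$ has norm at most $2\kappa$.

We use the ratio coordinates of Li et al. (2018), centered at $v$. The vector $U=u/\cos\psi-v$ is orthogonal to $v$ and has norm $\tan\psi$. The eigenvector equation gives $Q\Sigma(v+U)=\lambda_1U$. Therefore
$$(I-A)U=Q\Sigma v+(\hat\lambda-\lambda_1)U.$$
By (3.5),

$$\|\widehat RQ\Sigma v-U\|\lesssim\theta\rho,\qquad\|\hat c(v+\widehat RQ\Sigma v)-u\|\lesssim\theta\rho.\tag{3.7}$$

Equations (3.6) and (3.7) show that $\|\widehat Ry_0\|\le r$ w.o.p., for a known $r$ with $\rho\le r\lesssim\rho$. Apply Proposition 2 with input $y_0$, $\tau=2\kappa$, $h=0$, $\gamma=1$ and $t=\sqrt\eta\,\theta$. This uses $\widetilde O(\kappa^2d)$ samples and returns $y'\sim\mathcal N(\widehat Ry_0,\eta\theta^2I)$.

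Set $Y_0=\hat c(v+y')$. In the ideal process,

$$Y_0\sim\mathcal N\big(\hat c(v+\widehat RQ\Sigma v),\ W/N\big),\qquad W=\hat c^2(\widehat RD\widehat R+\eta\kappa^2I).\tag{3.8}$$

Since $W/N\succeq\eta\theta^2I/2$, equations (3.1) and (3.7) allow us to replace the mean by $u$ at cost $\widetilde O(\rho)$.

It remains to compare $W$ with $\Gamma$. Let $\Pi=I-uv^\top/\cos\psi$ be the projection onto $v^\perp$ along $u$, and put $R_v=\Pi R\Pi^\top$. Then $R_vv=0$. For $x\perp v$, the identities $(\lambda_1I-\Sigma)u=0$ and $u^\top\Pi^\top=0$ give
$$Q(\lambda_1I-\Sigma)R_vx=Q(I-uu^\top)\Pi^\top x=Q\Pi^\top x=x.$$
So $R_v$ inverts $\lambda_1I-Q\Sigma Q$ on $v^\perp$.

Because $\|\Pi-(I-uu^\top)\|=\tan\psi$ and $\|R\|\le\kappa$, we have $\|R_v-R\|\le3\kappa\tan\psi$. The resolvent identity gives $\widehat RQ-R_v=(\lambda_1-\hat\lambda)\widehat RR_v$. Hence $\|\widehat RQ-R\|\lesssim\kappa\rho$. Using (3.2) and $\Gamma=RH_uR$, we obtain
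$$\|\widehat RQH_vQ\widehat R-\Gamma\|\lesssim\kappa^2\rho.$$

Finally, $\|\Gamma\|\le4K^4\kappa^2$, $\ \mathbb Ew^2/(1-\eta)\in[1,1+4\eta]$, and $\hat c^2=1+\widetilde O(\rho)$. Therefore

$$\|W-\Gamma\|\le22K^4\eta\kappa^2+\widetilde O(\kappa^2\rho)\le\varepsilon\kappa^2/2.\tag{3.9}$$

Averaging over the first two stages proves part (a).

#### Stage 5: completing the covariance

By Lemma 2(a), $\widehat R/(2\kappa)$ has cost $\widetilde O(\kappa^2)$. Two applications of Lemma 2(b) give the same cost for
$$\frac{\widehat R}{2\kappa}\cdot\frac D{8K^4}\cdot\frac{\widehat R}{2\kappa}.$$
It follows that $B=I-\varepsilon(V-W)/\kappa^2$ has cost $\widetilde O(\kappa^2)$.

Put $\gamma=\varepsilon^2/4$. The hypothesis on $V$ and (3.9) give $0\preceq B\preceq(1-2\gamma)I$, so $\|B/(1-\gamma)\|\le1-\gamma$. Apply Proposition 2 to $B/(1-\gamma)$ with
$$z=0,\qquad\tau=1/\gamma,\qquad h(x)=(1-\gamma)x,\qquad t^2=\frac{\kappa^2}{\varepsilon N},\qquad r=t\sqrt d.$$
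From $\widetilde O(\kappa^2d)$ fresh samples we obtain a draw from $\mathcal N(0,(V-W)/N)$. Adding it to $Y_0$ gives $\mathcal N(u,V/N)$, up to total variation $\widetilde O(\rho)$. A fair sign turns this into $\mathcal G(u^*,V/N)$, which does not depend on the values we conditioned on. This proves (2.3).

The total number of samples is at most
$$\eta N/4+(1-\eta/2)N+\widetilde O(\rho^2N)\le N.$$
Subroutines are nested to a bounded depth. Each level stores $O(1)$ vectors and spends $O(d)$ operations per sample in its budget, apart from the products with $V$ in Stage 5. The coefficient tables correspond to $\tau\in\{2,2\kappa,4/\varepsilon^2\}$. They can be computed in time quadratic in their length, which is $\widetilde O(\kappa^2)\le N$. ∎

### 3.2 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Let $\mathsf M_{r,u}$ be the law on the sphere of radius $r$ with density proportional to $e^{\langle h,u\rangle}$. We reduce both experiments to such laws and compare their radii.

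*Step 1: a sufficient vector.* Set
$$A=\frac1{\kappa-1}\sum_{i=1}^NX_iX_i^\top,\qquad B=A-\lambda_{\min}(A)I.$$
Since $\|u\|=1$, the sample density is $e^{u^\top Bu/2}$ times a rotation-invariant function that does not involve $u$.

Adjoin to the sample a vector $h$ with conditional law $\mathcal N(Bu,B)$. This law has density $e^{\langle h,u\rangle-u^\top Bu/2}$ with respect to $\mathcal N(0,B)$, even when $B$ is singular. The joint law of the sample and $h$ is therefore $e^{\langle h,u\rangle}$ times a fixed rotation-invariant measure.

It follows that neither the law of the sample given $h$ nor the law of $\|h\|$ depends on $u$. Given $\|h\|=r$, the vector $h$ has law $\mathsf M_{r,u}$.

Put $n_*=N/\sigma_*^2$ and $n'=n_*/(1-\varepsilon)$. Multiplying the Gaussian observation by $n'$ gives $h'\sim\mathcal N(n'u,n'I)$. Given $\|h'\|=r'$, it has law $\mathsf M_{r',u}$.

*Step 2: decreasing the radius.* Let $\mathsf W$ be Brownian motion from zero with drift $u$, and let $T_r$ be its exit time from the ball of radius $r$. By Girsanov's theorem, the path stopped at $T_r$ has density
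$$\exp\big(\langle u,\mathsf W_{T_r}\rangle-T_r/2\big)$$
with respect to the driftless law. Without drift, the exit point is uniform and independent of the exit time. With drift, therefore, $\mathsf W_{T_r}\sim\mathsf M_{r,u}$.

For $r\le r'$, the same formula at $r'$ shows that the law of $\mathsf W_{T_r}$ given $\mathsf W_{T_{r'}}$ does not involve $u$. This conditional law is a kernel sending $\mathsf M_{r',u}$ to $\mathsf M_{r,u}$.

Define $\mathsf T$ as follows. Draw $r$ from the law of $\|h\|$, independently of $h'$. If $r\le\|h'\|$, use this kernel to generate $h$, and then generate the sample given $h$. Otherwise return zeros. The total variation error is at most $\mathbb P(r>\|h'\|)$.

*Step 3: comparing the radii.* Put $\omega=\varepsilon/9$ and $t=\omega\sqrt N/(2\kappa)$, so that $t\ge\sqrt d$.

With probability at least $1-2e^{-t^2/2}$, all singular values of an $N\times d$ standard Gaussian matrix are within $\sqrt d+t$ of $\sqrt N$ (Davidson & Szarek, 2001). On this event, the sample covariance is within $3\omega/\kappa$ of $\Sigma$ in spectral norm. Hence $\|B\|\le n_*(1+6\omega)$.

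Write $h=Bu+B^{1/2}Z$. With probability at least $1-e^{-t^2/2}$, we have $\|Z\|\le2t\le\omega\sqrt{n_*}$. Thus
$$\mathbb P\big(r>n_*(1+8\omega)\big)\le3e^{-t^2/2}.$$
On the other hand, with probability at least $1-e^{-t^2/2}$,
$$\|h'\|\ge\langle h',u\rangle\ge n'-t\sqrt{n'}\ge n_*\frac{1-\omega}{1-9\omega}\ge n_*(1+8\omega).$$
Since $t^2/2=\varepsilon^2N/(648\kappa^2)$, this proves (2.5). ∎

*Proof of Theorem 3.* We have $\bar\varepsilon\kappa^2=\varepsilon\sigma_*^2$, so Theorem 1(b) applies to every law in $\mathcal M(\Theta)$.

For $N'\ge N/3$, (2.2) gives $\varepsilon^2N'/\kappa^2\ge C_0^2d/(3\delta^2)$. As $C_0\ge100$, Theorem 2 applies at sample size $N'$ with error at most $\delta$.

(a) Apply any Gaussian decision rule to $Y$. Its risk is within $\delta$ of the average of its Gaussian risks at $u^*$ and $-u^*$. This proves the last inequality of (2.6). The middle inequality holds because $Y$ is computed from the sample. For the first, compose any batch rule with $\mathsf T$, and note that $P_u\in\mathcal M(\Theta)$ for all $u\in\Theta$.

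(b) Take $N'=\lfloor(1-2\varepsilon)N\rfloor\ge N/3$. Then $(1+\varepsilon)/N\le(1-\varepsilon)/N'$. Add isotropic noise to $Y$ to reach variance $(1-\varepsilon)\sigma_*^2/N'$, and apply Theorem 2 at sample size $N'$. ∎

*Proof of Remark (iii).* Under the uniform prior on $u$, the posterior density is proportional to $e^{u^\top Au/2}$, with $A$ as in Step 1 above. Reflecting and swapping eigencoordinates shows that the posterior mean of $uu^\top$ has the eigenvectors of $A$, in the same order. Classical PCA therefore maximizes the expected squared correlation with $u$.

For $\alpha<(\kappa-1)^2$, that correlation tends to zero (Paul, 2007; Benaych-Georges & Nadakuditi, 2011). But the squared correlation of a draw from $\mathcal G(u,\sigma^2I/N)$ tends in probability to $\alpha/(\alpha+\sigma^2)>0$. An estimator within total variation $1/2$ of this law would have expected squared correlation bounded away from zero, a contradiction. ∎

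## 4 Summary

For subgaussian data with known scale and eigengap bounds, a one-pass algorithm converts the stream into a nearly Gaussian observation of the principal component. It uses linear working memory and a nearly linear number of samples. In the spiked Gaussian model the conversion can be reversed at the price of a small fraction of the sample. This gives a precise sense in which PCA is as simple as mean estimation, for all bounded sign-invariant losses at once.

Two questions remain open here: whether an effective rank can replace $d$, and whether the conversion extends to principal subspaces of growing dimension.

## A Proofs of Auxiliary Propositions

### A.1 Proof of Proposition 1

Set $s=8b\ell/\sqrt m$ and $\zeta=\xi/(8b\sqrt m)$. Then $\|\zeta\|<1$, and
$$\nu:=\mathbb E\xi/s=m\,\mathbb E\zeta/\ell.$$
Let $\varphi$ denote the standard Gaussian density. Let $g$ have density $(1+\operatorname{clip}(x/\ell))\varphi(x)$, where $\operatorname{clip}$ truncates to $[-1,1]$. To generate $g$, draw a standard normal $x$, keep its sign with probability $(1+\operatorname{clip}(x/\ell))/2$, and flip it otherwise.

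A *round* starts from a position $y$ and a fresh momentum $p\sim\mathcal N(0,I)$. For time $\pi/2$, the pair follows the rotation $\dot y=p$, $\dot p=-y$. At each time of an independent Poisson process of rate $m$, we read a sample, draw a fresh $g$, and update

$$p\leftarrow(I-\zeta\zeta^\top)^{1/2}p+g\zeta.\tag{A.1}$$

This takes $O(d)$ operations, since
$$(I-\zeta\zeta^\top)^{1/2}=I-\frac{\zeta\zeta^\top}{1+\sqrt{1-\|\zeta\|^2}}.$$
Start at $y=0$, run $T=\lceil\ell^2\rceil$ rounds, and return $sy$. Each round reads at most $2m$ samples w.o.p., so imposing that cap has a negligible effect.

*Step 1: $\mathcal N(\nu,I)$ is almost invariant.* Let $F(y,p)=\varphi(y-\nu)\varphi(p)$. The rotation changes this density at the rate
$$-p\cdot\nabla_yF+y\cdot\nabla_pF=-\langle\nu,p\rangle F.$$

If $p$ and $g$ were independent standard Gaussians, the output $p'$ of (A.1) would be standard Gaussian given $\zeta$, with $\mathbb E[g\mid p',\zeta]=\langle\zeta,p'\rangle$. Tilting the law of $g$ by $1+g/\ell$ therefore tilts that of $p'$ by $1+\langle\zeta,p'\rangle/\ell$. Clipping changes the tilted density by at most $e^{-\ell^2/2}$ in $L^1$. Hence the Markov operator $\mathcal K$ of one update satisfies
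$$\big\|m(\mathcal KF-F)-\langle\nu,p\rangle F\big\|_{L^1}\le me^{-\ell^2/2}.$$

The two terms $\langle\nu,p\rangle F$ cancel. Thus the forward generator of the process, applied to $F$, has $L^1$ norm at most $me^{-\ell^2/2}$. Its semigroup contracts $L^1$, so a round changes $F$ negligibly. A chain started from $\mathcal N(\nu,I)$ therefore ends within negligible total variation of that law.

*Step 2: the start is forgotten.* We use the matrix Chernoff inequality (Tropp, 2012). For independent positive semidefinite $d\times d$ matrices of norm at most $L$, whose expected sum has norm at most $\mu$, the sum has norm above $2\mu$ with probability at most $d(e/4)^{\mu/L}$.

Apply it to $2m$ copies of $\xi\xi^\top$, with $L=b^2d$ and $\mu=2mb^2$. Since $m\ge d\ell^2$, every round satisfies, w.o.p.,

$$\sum_i\zeta_i\zeta_i^\top\preceq I/16.\tag{A.2}$$

Fix the update times $t_i$, the samples and the variables $g_i$ of such a round. The round is then an affine map of $(y,p)$. Let $O_t$ be the rotation through time $t$. The linear part is $O_{\pi/2}(I-B_k)\cdots(I-B_1)$, where
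$$B_i=O_{t_i}^\top\operatorname{diag}\big(0,\ I-(I-\zeta_i\zeta_i^\top)^{1/2}\big)O_{t_i}.$$
These matrices satisfy $0\preceq B_i\preceq I_2\otimes\zeta_i\zeta_i^\top\preceq I$.

If $x_i=(I-B_i)x_{i-1}$, then $x_{i-1}^\top B_ix_{i-1}\le\|x_{i-1}\|^2-\|x_i\|^2$. For any unit vector $a$, Cauchy–Schwarz and (A.2) give
$$\langle a,x_0-x_k\rangle\le\Big(\sum_ia^\top B_ia\Big)^{1/2}\Big(\sum_ix_{i-1}^\top B_ix_{i-1}\Big)^{1/2}\le\|x_0\|/4.$$
Since $O_{\pi/2}(y,p)=(p,-y)$, the new position has the form

$$M_1y+M_2p+a_0,\qquad\|M_1\|\le1/4,\quad\|M_2-I\|\le1/4.\tag{A.3}$$

Couple our chain with one started from $y'\sim\mathcal N(\nu,I)$, using the same randomness. After $T-1$ rounds their distance is at most $4^{1-T}\|y'\|$, which is negligible w.o.p. because $\|\nu\|\le\sqrt N$.

In the last round, condition on everything except the fresh momentum. By (A.3), the two positions are Gaussian with the same covariance $M_2M_2^\top\succeq9I/16$ and negligibly different means. Equation (3.1) and Step 1 complete the proof. ∎

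### A.2 Proof of Proposition 2

Let $J=\lceil\tau\ell^2\rceil$ and $s^2=\gamma t^2/J$. The polynomial
$$k(x)=h(x)+\frac\gamma J\sum_{j<J}x^{2j}$$
has $\|k\|_1\le1$. The absolute coefficients of the series for $\sqrt{1-x}$ sum to $2$, and $\|\cdot\|_1$ is submultiplicative. Hence $q=\sqrt{1-k}=\sum_jq_jx^j$ satisfies $\|q\|_1\le2$. Its coefficients can be computed successively from $q^2=1-k$.

Draw one $G\sim\mathcal N(0,I)$ and set $w_J=0$. For $j=J-1,\dots,0$, use the oracle for $A$ to form
$$w_j=(Aw_{j+1}+sZ_j)+z+tq_jG.$$
In the ideal process, the $Z_j$ are independent standard Gaussians, and
$$w_j=\sum_{i=0}^{J-1-j}A^i\big(z+tq_{j+i}G+sZ_{j+i}\big).$$

The mean of $w_j$ is $(I-A^{J-j})(I-A)^{-1}z$, which has norm at most $2r$. Its covariance is at most $(4t^2+Js^2)I\preceq5t^2I$. So all queries have norm at most $5\ell r$ w.o.p., and the number of samples is at most
$$Jc\,\frac{25\ell^2r^2}{s^2}\le\frac{100\ell^6c\tau^2r^2}{\gamma t^2}.$$

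Since $\|A\|^J\le e^{-\ell^2}$, the mean of $w_0$ is within $re^{-\ell^2}$ of $(I-A)^{-1}z$. Its covariance is
$$t^2\Big[\Big(\sum_{j<J}q_jA^j\Big)^2+\frac\gamma J\sum_{j<J}A^{2j}\Big].$$
Replacing the truncated series by $q(A)$ changes this by at most $8t^2e^{-\ell^2}$ in norm, and gives exactly $t^2(I-h(A))\succeq\gamma t^2I$.

The sample bound implies that $r^2/(\gamma t^2)$ and $1/\gamma$ are at most $N$. By (3.1), the total variation error of $w_0$ is negligible. ∎

### A.3 Proof of Proposition 3

Put $\zeta=w\xi/\sqrt{\eta n}$. We may assume $4b^2d\le\eta^3n$, since otherwise the claimed bound exceeds $1$. Then $\|\zeta\|\le1$.

Let $L_t$ be a compound Poisson process with rate $n$ and jumps distributed as $\zeta$. Let $B_t$ be an independent Brownian motion with drift $n\mathbb E\zeta$ and covariance $n\mathbb E\zeta\zeta^\top$. After multiplication by $\sqrt{n/\eta}$, the two laws in the proposition are those of $Z+L_1$ and $Z+B_1$.

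Let $f_t$ be the density of $Z+L_t+B_{1-t}$. The two convolution semigroups commute, and $\varphi$ lies in the $L^1$ domain of both generators. Therefore
$$\partial_tf_t=\operatorname{law}(L_t+B_{1-t})*\Delta,\qquad\Delta=n\varphi\,\mathbb E\,r_\zeta,$$
where
$$r_\zeta(x)=e^{\langle\zeta,x\rangle-\|\zeta\|^2/2}-1-\langle\zeta,x\rangle-\tfrac12\big(\langle\zeta,x\rangle^2-\|\zeta\|^2\big).$$
In particular, $\|f_1-f_0\|_{L^1}\le\|\Delta\|_{L^1}$.

The function $r_\zeta$ is the Hermite generating function with degrees $0,1,2$ removed. By orthogonality,
$$\int r_\zeta r_{\zeta'}\varphi=\sum_{k\ge3}\frac{\langle\zeta,\zeta'\rangle^k}{k!}.$$
Take $\zeta'$ to be an independent copy of $\zeta$. The cubic term has mean zero because $\mathbb Ew^3=0$. Since $|\langle\zeta,\zeta'\rangle|\le1$, the remaining terms sum to at most $\langle\zeta,\zeta'\rangle^4$. Also,
$$\mathbb E\langle\xi,\xi'\rangle^4\le b^4\,\mathbb E\|\xi'\|^4\le b^8d^2.$$
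Cauchy–Schwarz now gives
$$\|\Delta\|_{L^1}^2\le n^2\,\mathbb E\langle\zeta,\zeta'\rangle^4\le n^2\,\frac{(2/\eta)^8b^8d^2}{(\eta n)^4}=\Big(\frac{16b^4d}{\eta^6n}\Big)^2.$$
Total variation is half the $L^1$ distance, which proves the claim. ∎
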